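# Solvability of the first-order conditions for constrained consumption-portfolio choice with risk-averse generalized recursive preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon consumption-portfolio choice in a Brownian market, with closed convex constraints on portfolio weights and generalized recursive utility. Schroder and Skiadas (2003) wrote the first-order conditions as a constrained forward–backward system and left its solvability open. We treat concave aggregators that satisfy Inada and growth conditions, including a lower bound $\gamma>0$ on relative aversion to large risks. They need not be homothetic, Lipschitz, or differentiable in utility and its volatility. Utility is defined through subsolutions. We assume that some strategy keeps wealth suitably away from zero and, only if $\gamma\le1$, that feasible consumption satisfies a moment bound. We prove that the system has a solution if and only if an optimal strategy exists, and if and only if the maximal feasible growth rate is pathwise integrable. Every optimum satisfies the first-order conditions, and a transversality condition characterizes the optimal solutions. In the homothetic case the optimum is given by the largest admissible solution of a single constrained BSDE.

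## 1. Introduction

This paper concerns an agent who consumes and trades over a finite horizon, keeps portfolio weights in a closed convex set, and has the generalized recursive utility of Lazrak and Quenez (2003). Schroder and Skiadas (2003), henceforth SS, showed that the first-order conditions form a constrained forward–backward stochastic differential equation (their Theorem 15). Under homotheticity the system reduces to a constrained backward equation, or BSDE (their Theorem 23). Their sufficiency results presuppose a suitably integrable solution. Their necessity results presuppose an optimum with continuous consumption, a differentiable aggregator, and an integrable utility gradient. They note the absence of an applicable existence theory.

We provide one, for aggregators satisfying the growth restrictions of Condition 2 and markets satisfying Condition 3. Call the market *viable* if the largest growth rate that the constraints permit is integrable over time, almost surely. Theorem 8 shows that viability, existence of an optimal strategy, and solvability of the first-order conditions are equivalent. It proves necessity without the continuity, differentiability and integrability hypotheses just listed. It also replaces the hypotheses for sufficiency by a transversality condition that is necessary as well.

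Condition 3 is automatic if the short rate is bounded below, the agent may hold only the money market, and the risk aversion bound $\gamma$ exceeds one. The market price of risk then needs no moments of any order. Preferences may be non-homothetic, with first-order and source-dependent risk aversion.

The closest existence results restrict either the aggregator or the market more severely. El Karoui et al. (2001) obtain an optimum and a forward–backward system for smooth aggregators that are Lipschitz in utility and its volatility. Matoussi et al. (2015) treat the entropic robust criterion under convex constraints and exponential integrability. Heyne et al. (2016) maximize a subsolution-based utility of terminal wealth, without portfolio constraints and under a Muckenhoupt condition on the price of risk. For additive utility, Horst et al. (2014) derive forward–backward systems, and Nutz (2012) identifies the value in the power case as an extremal solution of the Bellman equation.

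Most other work concerns Epstein–Zin utility. Markovian or bounded markets are treated by Kraft et al. (2017), Xing (2017), and Matoussi and Xing (2018), and existence and stability by Monoyios and Mostovyi (2024). Feng et al. (2024) and Hu et al. (2024) allow unbounded non-Markovian coefficients, the latter with convex constraints. Both assume exponential moments and an elasticity of intertemporal substitution above one. For risk aversion above one, a bounded short rate and constraints that admit the money market, Theorem 13 removes both assumptions and allows first-order and source-dependent risk aversion. We do not address the infinite horizon, for which see Bayraktar and Lawless (2026) and Tai (2026).

Methodologically, we never differentiate the utility functional. We solve a relaxed problem by compactness, and then construct multipliers on stochastic intervals over which the optimum is bounded. Several ingredients are borrowed. Defining utility by subsolutions follows Drapeau et al. (2013) and Heyne et al. (2016). The latter also use an auxiliary utility for admissibility, and a switch to a safe strategy. The uniform integrability argument is that of Kramkov and Schachermayer (2003), and the main a priori estimate uses the change of variable familiar from Kobylanski (2000). The construction of multipliers combines exact penalization (Clarke, 1983) with the convex-analytic view of adjoint processes of Bismut (1973).

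Section 2 describes the market, and Section 3 gives the main theorem. Sections 4 and 5 specialize it to homothetic and quasi-quadratic utility. The longer proofs are in the appendix.

## 2. The market

### 2.1. Stochastic setting

Information is the augmented filtration of a $d$-dimensional Brownian motion $B$ on $[0,T]$, and $E_t$ denotes conditional expectation. Processes are progressively measurable, and integrands that agree almost everywhere are identified. We write $x\in\mathcal L_p$ if $\int_0^T|x_t|^p dt<\infty$ a.s. A process is of *class* (D) if its values at stopping times are uniformly integrable. The arguments $(\omega,t)$ are usually omitted.

For a càdlàg process $Y$, the notation $dY\ge\alpha\,dt+Z\cdot dB$ means that $\alpha\in\mathcal L_1$, $Z\in\mathcal L_2$, and $Y-\int\alpha\,dt-\int Z\cdot dB$ is nondecreasing. Itô's formula preserves such inequalities under increasing $C^2$ transformations.

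A *localizing sequence* is an increasing sequence of stopping times that a.s. equals $T$ eventually. In a Brownian filtration, adapted càdlàg processes are predictable and hence locally bounded. Any finite number of them are therefore bounded on each closed interval $[0,\tau_N]$, for a suitable localizing sequence $(\tau_N)$.

### 2.2. Strategies and viability

The short rate is $r\in\mathcal L_1$. There are $n\le d$ risky assets with excess returns $\mu\,dt+\sigma^\top dB$, where $\mu\in\mathcal L_1$, and $\sigma\in\mathcal L_2$ is $d\times n$ of rank $n$. The constraint set $K\subseteq\mathbb R^n$ is nonempty, closed and convex, with support function $\delta_K(\varepsilon)=\sup_{k\in K}k\cdot\varepsilon$.

A *strategy* $(\psi,\rho)$ consists of $K$-valued portfolio weights and a strictly positive consumption-to-wealth ratio, with $\rho,\psi\cdot\mu\in\mathcal L_1$ and $\sigma\psi\in\mathcal L_2$. Its wealth solves
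$$\frac{dW}{W}=(r-\rho+\psi\cdot\mu)\,dt+\sigma\psi\cdot dB,\qquad W_0=w_0>0.\tag{1}$$
It finances the consumption plan $c_t=\rho_tW_t$ for $t<T$, with $c_T=W_T$.

The market is *viable* if
$$\int_0^T\sup_{k\in K}\Big(k\cdot\mu_t-\tfrac12|\sigma_tk|^2\Big)dt<\infty\quad\text{a.s.}$$
Karatzas and Kardaras (2007) link conditions of this type to the absence of unbounded profit with bounded risk.

**Lemma 1.** *The market is viable if and only if $\delta_K(\mu-\sigma^\top\eta)\in\mathcal L_1$ for some $\eta\in\mathcal L_2$.*

**Proof.** Let $j(k)=k\cdot\mu-|\sigma k|^2/2$. On $K$ we have $j\le\delta_K(\mu-\sigma^\top\eta)+|\eta|^2/2$, which gives the "if" part. Conversely, let $k^*$ maximize $j$ over $K$, and put $\eta=\sigma k^*$. Optimality of $k^*$ gives $\delta_K(\mu-\sigma^\top\eta)=j(k^*)-|\eta|^2/2$, and $|\eta-\sigma k|^2/2\le j(k^*)-j(k)$ for any fixed $k\in K$. □

## 3. Generalized recursive utility

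### 3.1. Utility specification

Preferences are described by an aggregator $F$ and a terminal utility $u$, through the BSDE
$$dU=-F(t,c,U,\Sigma)\,dt+\Sigma\cdot dB,\qquad U_T=u(c_T).\tag{2}$$
Let $I=u((0,\infty))$ and $R(x)=-xu''(x)/u'(x)$. The certainty equivalent $X=u^{-1}(U)$ satisfies $dX/X=-G(c,X,z)\,dt+z\cdot dB$, where
$$G(c,X,z)=\frac{F\big(c,u(X),Xu'(X)z\big)}{Xu'(X)}-\frac{R(X)}2|z|^2.$$

**Condition 2** (Standing assumption on preferences). The function $u:(0,\infty)\to\mathbb R$ is $C^2$, with $u'>0\ge u''$, and $R$ is bounded on $(0,1]$. The aggregator is progressively measurable, and real-valued and concave in $(c,U,\Sigma)\in(0,\infty)\times I\times\mathbb R^d$. The derivative $F_c(\cdot,U,\Sigma)$ exists and maps $(0,\infty)$ onto $(0,\infty)$. There are constants $\gamma>0$, $\Gamma\in(1,\infty]$ and $C\ge0$ such that, uniformly in $(\omega,t)$:

- **(G1)** For each $\delta>0$ there is $C_\delta\ge0$ with $G(c,X,z)\le\delta c/X+C_\delta-\gamma|z|^2/2$.
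- **(G2)** $G(X,X,z)\ge-C-\Gamma|z|^2/2$. If $\Gamma=\infty$, this is required only at $z=0$.
- **(G3)** $|G(c,X,z)-G(c,X,0)|/(1+|z|^2)$ is bounded when $X$ ranges over a compact subset of $(0,\infty)$.

Let $u_\gamma(x)=\int_1^xy^{-\gamma}dy$ and $\varphi=\max\{u_\gamma,0\}$.

**Condition 3** (Standing assumption on the market).

- **(M1)** Some strategy with $\rho=1$ has wealth $W^\circ$ satisfying $E[(\inf_tW^\circ_t)^{1-\Gamma}]<\infty$. If $\Gamma=\infty$, we require instead that $W^\circ$ be bounded below by a positive constant.
- **(M2)** $E\,\varphi\big(W_T+\int_0^Tc_t\,dt\big)$ is bounded over all strategies.

If $\gamma>1$, then $\varphi$ is bounded and (M2) is vacuous.

### 3.2. Optimality

A *subsolution* for the plan $c$ is a process $Y=u(X)$, with $X$ càdlàg and $\inf_tX_t>0$ a.s., such that for some $Z$
$$dY\ge-F(c,Y,Z)\,dt+Z\cdot dB,\qquad Y_T\le u(c_T).\tag{3}$$
It is *admissible* if $\varphi(X)$ is of class (D), which is automatic when $\gamma>1$. The utility of $c$ is the supremum of $Y_0$ over its admissible subsolutions. The *value* $v$ is the supremum of utility over all strategies. A strategy is *optimal* if its plan has an admissible subsolution with $Y_0=v$.

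**Remark 4.** SS postulate a class of processes within which (2) is uniquely solvable. The definition above needs no such postulate. Theorem 8 shows that an optimal subsolution solves (2) exactly, and by definition it does at least as well as every admissible solution for every feasible plan. It is therefore also optimal within any class of admissible solutions that contains it.

### 3.3. Examples

**Example 5** (Quasi-quadratic utility). Let $u(x)=x$ and
$$G(c,X,z)=g(t,c/X)-q\cdot z-\sum_i\kappa_i|z_i|-\tfrac12z\cdot Qz,\tag{4}$$
as in Section 5 of SS. The processes $q$, $\kappa\ge0$ and $Q$ are bounded, and $Q$ is symmetric with eigenvalues at least a constant $\gamma_0>0$. Let
$$g(t,x)=\beta_t+\alpha_tu_\vartheta(x),\tag{5}$$
with bounded processes $\alpha>0$ and $\beta$, and a constant $\vartheta>0$. Condition 2 holds for any $\gamma\in(0,\gamma_0)$, and for $\gamma=\gamma_0$ if $q=0$. This includes Epstein–Zin utility with any risk aversion and any elasticity of intertemporal substitution $1/\vartheta$. The eigenvalues of $Q$ may lie on both sides of one.

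**Example 6** (Non-homothetic utility). Let $u$ be as in Condition 2 with $R\ge\gamma$, and let
$$F(c,U,\Sigma)=\beta\,(u(c)-U)-\sum_i\kappa_i|\Sigma_i|-\tfrac12\Sigma\cdot Q\Sigma .$$
Here $\beta>0$ is constant, $\kappa\ge0$ is bounded, and $Q$ is bounded and positive semidefinite. Since $u(c)-u(X)\le Xu'(X)\,u_\gamma(c/X)$, Condition 2 holds with $\Gamma=\infty$. This combines the $\kappa$-ignorance of Chen and Epstein (2002) with a source-dependent form of the robust criterion studied by Skiadas (2003). If $\kappa$ and $Q$ vanish, Jensen's inequality and (M2) show that expected discounted utility, when finite, is the largest admissible subsolution.

### 3.4. First-order conditions

Let $\partial F$ be the superdifferential of $F$ in $(c,U,\Sigma)$. The following is Condition 14 of SS, without its moment restrictions.

**Condition 7** (First-order conditions). The strategy $(\psi,\rho)$, with wealth $W$ and plan $c$, and the processes $(U,\Sigma,\lambda,\sigma^\lambda,a,b)$ satisfy (2) and
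$$\frac{d\lambda}{\lambda}=-\big(r+\delta_K(\varepsilon)+a+\sigma^\lambda\cdot b\big)dt+\sigma^\lambda\cdot dB,\qquad\lambda_T=u'(W_T),$$
$$(\lambda,a,b)\in\partial F(c,U,\Sigma),\qquad\varepsilon=\mu+\sigma^\top(b+\sigma^\lambda),\qquad\psi\cdot\varepsilon=\delta_K(\varepsilon).$$
Here $U$ is $I$-valued, $\lambda>0$, $a\in\mathcal L_1$, and $\Sigma,\sigma^\lambda,b\in\mathcal L_2$.

A solution is *admissible* if $U$ is. Given a solution, define $\mathcal E$ by $d\mathcal E/\mathcal E=a\,dt+b\cdot dB$ and $\mathcal E_0=1$. The associated state price density is $\pi=\mathcal E\lambda$. A *competitor* is a pair $(\tilde W,Y)$ formed by the wealth of a strategy and an admissible subsolution for its plan.

**Theorem 8.** *Suppose Conditions 2 and 3 hold.*

(a) (*Existence*) *The following are equivalent:* (i) *the market is viable;* (ii) *an optimal strategy exists;* (iii) *Condition 7 has a solution.*

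(b) (*Necessity*) *Let $(\psi,\rho)$ be optimal, and let $U$ be an admissible subsolution for its plan with $U_0=v$. Then $(\psi,\rho,U)$ is part of a solution of Condition 7. Moreover, every competitor satisfies*
$$Y_t\le U_t+\lambda_t(\tilde W_t-W_t),\qquad t\in[0,T].\tag{6}$$

(c) (*Sufficiency and transversality*) *An admissible solution of Condition 7 has $U_0=v$ if and only if, for every competitor, the positive part of*
$$D=\mathcal E\,(Y-U)-\pi\,(\tilde W-W)$$
*is of class* (D). *In that case its strategy is optimal.*

**Proof.** Part (b) and the implication (i)⇒(ii) follow from Propositions A.3 and A.4. Part (b) gives (ii)⇒(iii). For (iii)⇒(i), apply Lemma 1 with $\eta=-(b+\sigma^\lambda)$, noting that $\delta_K(\varepsilon)=\psi\cdot\varepsilon\in\mathcal L_1$.

For (c), suppose first that $U_0=v$. The process $\lambda$ is continuous and equals $F_c(c,U,\Sigma)$ a.e., so it is the process of part (b). Hence $D\le0$ by (6).

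Conversely, let $\tilde c$ be a competitor's plan. Up to local martingales, the supergradient inequality gives $d(\mathcal E(Y-U))\ge-\pi(\tilde c-c)\,dt$. Likewise, $\tilde\psi\cdot\varepsilon\le\psi\cdot\varepsilon$ gives $d(\pi(\tilde W-W))\le-\pi(\tilde c-c)\,dt$. Thus $D$ is a local submartingale, and $D_T\le0$ by concavity of $u$. If $D^+$ is of class (D), then $Y_0-U_0=D_0\le0$. □

**Corollary 9.** *Suppose Condition 2 holds with $\gamma>1$, $r$ is bounded below, and $0\in K$. Then all conclusions of Theorem 8 hold, and every solution of Condition 7 is admissible.*

**Proof.** Take $\Gamma=\infty$, and $\psi=0$ in (M1). □

**Remark 10.** Inequality (6) makes precise the reading of $\lambda$ as the marginal value of wealth. Since $D^+\le\mathcal E|Y|+\mathcal E|U|+\pi W$, the integrability assumed in SS implies the condition in (c) for the utility processes considered there. On the other hand, SS do not impose (G1)–(G3), and we make no claim for aggregators that violate them. Nor do we claim uniqueness in the non-homothetic case.

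Assumption (M2) cannot simply be deleted. Suppose $r$ is bounded and $0\in K$. Depositing consumption in the money market shows that $W_T+\int_0^Tc\,dt$ is at most a constant times the terminal wealth of a strategy with $\rho=1$. For additive power utility with $\gamma<1$, (M2) is therefore the usual requirement that the value be finite.

## 4. Homothetic recursive utility

In this section $u(x)=x$ and $F(c,U,\Sigma)=U\,G(c/U,\Sigma/U)$, so that $G$ is the proportional aggregator of SS. The following is their Condition 22, again without moment restrictions.

**Condition 11** (First-order conditions: homothetic case). The strategy $(\psi,\rho)$ and the processes $\lambda>0$ and $\sigma^\lambda,b\in\mathcal L_2$ satisfy, with $z=\sigma^\lambda+\sigma\psi$,
$$\frac{d\lambda}\lambda=-\big(r-\rho+G(\rho/\lambda,z)+\psi\cdot(\mu+\sigma^\top\sigma^\lambda)\big)dt+\sigma^\lambda\cdot dB,\qquad\lambda_T=1,$$
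$$(\lambda,b)\in\partial G(\rho/\lambda,z),\qquad\varepsilon=\mu+\sigma^\top(b+\sigma^\lambda),\qquad\psi\cdot\varepsilon=\delta_K(\varepsilon).$$

For any solution, the product rule shows that $U=\lambda W$ solves (2). The solution is *admissible* if $U$ is.

**Theorem 12.** *Suppose Conditions 2 and 3 hold and utility is homothetic.*

(a) (*Existence*) *Condition 11 has a solution if and only if the market is viable.*

(b) (*Characterization*) *In a viable market there is an admissible solution whose first component $\lambda^*$ dominates that of every admissible solution at all times, and $v=\lambda^*_0w_0$. A strategy is optimal if and only if it solves Condition 11 with $\lambda=\lambda^*$.*

(c) (*Uniqueness*) *If $G$ is strictly concave, there is at most one optimal strategy.*

## 5. Quasi-quadratic homothetic utility

For quasi-quadratic utility with risk aversion above one, the optimal solution can be recognized without reference to competitors. Given a solution of Condition 11, let $a=G(\rho/\lambda,z)-\rho-b\cdot z$, and define $\pi=\mathcal E\lambda$ as before.

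**Theorem 13.** *Let utility be as in Example 5, with $\gamma_0>1$ and any $\vartheta>0$. Suppose $r$ is bounded, $0\in K$, and the market is viable. Then there is a unique optimal strategy. A solution of Condition 11 has $\lambda=\lambda^*$, and so yields that strategy, if and only if $\lambda$ is bounded below by a positive constant and*
$$E\Big[\int_0^T\pi_tc_t\,dt+\pi_Tc_T\Big]=\pi_0w_0.\tag{7}$$

## Appendix A. Proofs

The letter $L$ denotes a finite constant that may increase from one occurrence to the next.

### A.1. A relaxed problem and some bounds

Extend $F$ and $G$ to $c=0$ by monotone limits, which may be $-\infty$. A *wealth pair* $(c,W)$ consists of $0\le c\in\mathcal L_1$ and a càdlàg process $W$ with $\inf_tW_t>0$, such that for some $K$-valued $\psi$
$$dW\le\big(W(r+\psi\cdot\mu)-c\big)dt+W\sigma\psi\cdot dB,\qquad W_0\le w_0.\tag{A.1}$$
A *policy* $(c,W,Y)$ is a wealth pair together with an admissible subsolution of (3), where $c_T=W_T$. We always write $\rho=c/W$, $X=u^{-1}(Y)$ and $z=Z/(Xu'(X))$, so that
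$$dX\ge-XG(c,X,z)\,dt+Xz\cdot dB.$$
Policies on a stochastic interval $[\nu,T]$ are defined likewise, with no restriction on initial wealth.

Wealth pairs form a convex set, since (A.1) is linear in $(c,W,W\psi)$. So do policies. Indeed, $F$ is concave, (G1) keeps $F$ in $\mathcal L_1$ along a mixture, and the certainty equivalent of a mixture lies between those of its components.

Given a wealth pair, the solution of (1) with the same $(\psi,\rho)$ is $\bar\alpha W$, where $\bar\alpha\ge1$ is nondecreasing. Replacing $\rho$ by $\rho+1$ gives a strategy whose consumption and wealth are at least $e^{-T}(c,W)$. Note also that, for each $k>0$,
$$\varphi(k(x+y))\le L_k\big(1+\varphi(x)+\varphi(y)\big).$$
Hence (M2) extends to wealth pairs.

**Lemma A.1.** *Let $J\subset I$ be a compact interval, and write $m=1+c+|\Sigma|^2$. There is $L$ such that, for $c>0$, $U\in J$ and $(\lambda,a,b)\in\partial F(c,U,\Sigma)$,*
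$$|b|\le L\sqrt m,\qquad-L(m+\lambda)\le a\le Lm.\tag{A.2}$$
*Moreover, for $c\ge0$, $U,\tilde U\in J$ and $\zeta\in\mathbb R^d$,*
$$F(c+L|\tilde U-U|,\tilde U,\Sigma)\ge F(c,U,\Sigma)-Lm|\tilde U-U|,\tag{A.3}$$
$$F(c,\tilde U,\Sigma+\zeta)\ge F(c,U,\Sigma)-L\big(m(U-\tilde U)+\sqrt m\,|\zeta|+|\zeta|^2\big)\quad\text{if }\tilde U\le U.\tag{A.4}$$

**Proof.** Choose $h>0$ with $J+[-h,h]\subset I$. On this larger interval, (G1) gives $F\le Lm$, and (G3) gives $|F(c,U,\Sigma)-F(c,U,0)|\le L(1+|\Sigma|^2)$. By (G2), $F(x,u(x),0)\ge-Cxu'(x)$ for all $x>0$.

The supergradient inequality for the volatility increment $-(1+|\Sigma|)b/|b|$ gives the bound on $b$. With $\bar c=u^{-1}(U+h)$, it also gives
$$-Lm\le F(\bar c,U+h,\Sigma)\le Lm+\lambda\bar c+ah,$$
which bounds $a$ from below.

For the upper bound, fix $x_0\le1/2$ with $u(2x_0)\le\min J-h$, and let $x=\min\{c,x_0\}$. By concavity in $U$ and monotonicity in $c$,
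$$\begin{aligned}a&\le\frac{F(c,U,0)-F(c,U-h,0)}h+Lm\\&\le\frac{F(c,U,0)-F(c,u(x),0)}{U-u(x)}+Lm\le\frac{Lm+Cxu'(x)}{U-u(x)}+Lm.\end{aligned}$$
The last denominator is at least $h+xu'(2x)$. Also $u'(x)\le Lu'(2x)$, because $R$ is bounded on $(0,1]$. This proves (A.2).

Integrating (A.2) along line segments gives (A.3) and (A.4) for $c>0$. In (A.3), the added consumption offsets the term $-L\lambda$. The case $c=0$ follows by taking limits. □

**Lemma A.2.** (a) *There is a continuous process $X^\circ>0$ with the following property. If $\nu$ is a stopping time, $\alpha>0$ is $\mathcal F_\nu$-measurable and $E\varphi(\alpha W^\circ_T)<\infty$, then $(\alpha W^\circ,\alpha W^\circ,u(\alpha X^\circ))$ is a policy on $[\nu,T]$.*

(b) *The variables $\varphi(X_\nu)$, over all policies and stopping times $\nu$, are uniformly integrable.*

(c) *If the market is viable, there is a continuous adapted process $\Lambda$ such that $X\le\Lambda W$ for every policy.*

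**Proof.** (a) If $\Gamma<\infty$, let $\underline W=\inf_tW_t^\circ$ and
$$X^\circ_t=e^{-C(T-t)}\big(E_t[\underline W^{1-\Gamma}]\big)^{1/(1-\Gamma)}.$$
If $\Gamma=\infty$, let $X_t^\circ=e^{-C(T-t)}\underline W$, with $\underline W$ the constant in (M1). Then $X^\circ\le W^\circ$, and
$$dX^\circ/X^\circ=(C+\Gamma|z^\circ|^2/2)\,dt+z^\circ\cdot dB,$$
where the terms in $z^\circ$ are absent if $\Gamma=\infty$. The subsolution property follows from (G2) and monotonicity in $c$. If $\gamma\le1$, Jensen's inequality gives $\varphi(\alpha X_t^\circ)\le E_t\varphi(\alpha W_T^\circ)$ for $t\ge\nu$, and hence admissibility.

(b) Given a policy and a stopping time $\nu$, let
$$\xi_\nu=e^{C_1T}\Big(W_T+\int_\nu^Tc\,ds\Big),\qquad\hat X_t=e^{C_1(t-\nu)}X_t+\int_\nu^te^{C_1(s-\nu)}c_s\,ds.$$
By (G1) with $\delta=1$, the process $u_\gamma(\alpha\hat X)$ is a local submartingale on $[\nu,T]$ for each $\alpha>0$. If $\gamma>1$, it is bounded above. If $\gamma\le1$, its positive part is of class (D), by admissibility and (M2). Therefore
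$$X_\nu\le\big(E_\nu\xi_\nu^{1-\gamma}\big)^{1/(1-\gamma)}\ \text{ if }\gamma>1,\qquad\varphi(\alpha X_\nu)\le E_\nu\varphi(\alpha\xi_\nu)\ \text{ if }\gamma\le1.\tag{A.5}$$
The second inequality extends to $\mathcal F_\nu$-measurable $\alpha$ by monotone approximation.

Part (b) is trivial if $\gamma>1$. If $\gamma\le1$, it suffices by (A.5) to show that the $L^1$-bounded family $\varphi(\xi_0)$, over all wealth pairs, is uniformly integrable. Otherwise there are $\iota>0$, disjoint events $S_i$ and wealth pairs with $E[\varphi(\xi_0^i);S_i]\ge\iota$ for all $i$. We have $\varphi(x/j)\ge j^{\gamma-1}\varphi(x)-\log j$. The average of the first $j$ pairs then has $E\varphi(\xi_0)\ge j^\gamma\iota-\log j$, which contradicts (M2).

(c) It suffices to show that $\bar\Lambda=1\vee\operatorname{ess\,sup}\sup_tX_t/W_t$ is finite, where the essential supremum is over policies. One can then take $\Lambda_t=1/E_t[1/\bar\Lambda]$.

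Let $\gamma\le1$. Given finitely many policies, let $\nu$ be the first time at which some $X^iW^\circ/W^i$ is at least $M$. Follow $W^\circ$ until $\nu$, and then the corresponding wealth pair scaled by $W_\nu^\circ/W_\nu^i$. By (A.5) and (M2), $\varphi(M)P(\nu\le T)\le L$, where $L$ depends on neither $M$ nor the policies. An essential supremum is attained along a countable subfamily, and $\varphi(M)\to\infty$. Hence $\bar\Lambda<\infty$.

Let $\gamma>1$. Take $\eta^\circ$ as in Lemma 1, and set
$$\delta^\circ=\delta_K(\mu-\sigma^\top\eta^\circ),\qquad d\pi^\circ/\pi^\circ=-(r+\delta^\circ)\,dt-\eta^\circ\cdot dB,\qquad\pi_0^\circ=1.\tag{A.6}$$
For every wealth pair, $\pi^\circ W+\int\pi^\circ c\,dt$ is a nonnegative supermartingale. So $E_t[\underline\pi\,\xi_t]\le L\pi_t^\circ W_t$, where $\underline\pi=\inf_t\pi_t^\circ$. Hölder's inequality and (A.5) give
$$X_t/W_t\le L\pi^\circ_t\big(E_t[\underline\pi^{1-1/\gamma}]\big)^{-\gamma/(\gamma-1)}.$$
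The right side is continuous and does not depend on the policy. □

We call the policies in (a) *reference policies*. Mixing any policy with a small amount of the reference policy with $\alpha=1$ makes consumption strictly positive. Passing from $W$ to $\bar\alpha W$ then gives a strategy with at least as much consumption. Hence $v$ is also the supremum of $Y_0$ over all policies.

### A.2. Existence in the relaxed problem

**Proposition A.3.** *In a viable market, some policy has $Y_0=v$.*

**Proof.** Use the notation (A.6), and let $\ell^\circ=X^\circ/W^\circ$ and $\beta=1+|r|+|\delta^\circ|+|\eta^\circ|^2$. Choose a localizing sequence $(\nu_N)$ that bounds $\Lambda$, $1/\ell^\circ$, $\pi^\circ$, $1/\pi^\circ$, $|B|$ and $\int\beta\,dt$. Constants may depend on $N$, but not on the policy. The supermartingale property following (A.6), and Lemma A.2(c), give
$$E\Big[W_\nu+X_\nu+\int_0^\nu c\,dt\Big]\le L\quad\text{for all stopping times }\nu\le\nu_N.\tag{A.7}$$

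*Step 1: keeping wealth away from zero.* Given a policy, let $\nu=\inf\{t:X_t<\ell_t^\circ W_t\}$. On $\{\nu\le T\}$, switch at $\nu$ to the reference policy with $\alpha=W_\nu/W_\nu^\circ$, as (M2) permits. The switch moves $X$ upward, so it produces a policy and does not lower $Y_0$. We may therefore take a maximizing sequence of policies with $\ell^\circ\le X/W\le\Lambda$.

For such a policy, let $\ell=X/W$ and $\zeta=z-\sigma\psi$. Then
$$d\log\ell\ge\big(\rho-G-r-\psi\cdot\mu-z\cdot\zeta+|\zeta|^2/2\big)dt+\zeta\cdot dB.$$
We have $\psi\cdot\mu\le\delta^\circ+\eta^\circ\cdot(z-\zeta)$ and $c/X=\rho/\ell$. Apply (G1) with $\delta$ so small that $\delta/\ell\le1/2$ on $[0,\nu_N]$. By Young's inequality, the drift above is at least $\rho/2+\gamma|z|^2/4-L(\beta+|\zeta|^2)$. With this $L$,
$$d\ell^{2L}\ge2L\,\ell^{2L}\big[(\rho/2+\gamma|z|^2/4-L\beta)\,dt+\zeta\cdot dB\big].$$
Since $\ell$ and $1/\ell$ are bounded on $[0,\nu_N]$, localization yields $E\int_0^{\nu_N}(\rho+|z|^2)\,dt\le L$. Next, (G1) gives
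$$d\log X\ge-(\rho/\ell+C_1+|z|^2/2)\,dt+z\cdot dB.$$
Along the sequence, $X_0$ is bounded away from zero and $W\ge X/\Lambda$. Doob's inequality therefore gives
$$E\sup_{t\le\nu_N}(\log W_t)^-\le L.\tag{A.8}$$
This bound is preserved by convex combinations.

*Step 2: a limit.* Any sequence of nonnegative random variables has forward convex combinations that converge a.s. in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Apply this successively to $c$, $W$ and $u(1)+u'(1)\Lambda W-Y$, on the disjoint union of $\Omega\times[0,T]$ and the graphs of the times $0,\nu_1,\nu_2,\dots$.

We obtain policies $(c^j,W^j,Y^j)$ with $Y_0^j\to v$, such that $(c^j,W^j,X^j)\to(c,W,X)$ a.e., and $(W^j,X^j)$ converges a.s. at each of those times. The limits are finite by (A.7), and $c\in\mathcal L_1$. At this stage $X$ may vanish. The set $\mathbb T$ of times at which $(W^j,X^j)$ converges a.s. has full measure and contains $0$ and $T$.

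We use the following standard fact. A sub- or supermartingale indexed by $\mathbb T$ has a càdlàg regularization of the same type, given by right limits along a countable dense subset and by the original value at $T$. The regularization agrees a.s. with the original at all but countably many times.

For rational $b\in\mathbb R^d$, let $P^b$ be the probability under which $B_t-bt$ is a Brownian motion. Its density is bounded on $\mathcal F_{\nu_N}$.

*Step 3: the limiting wealth.* Let
$$h_b=\sup_{k\in K}\big(k\cdot\mu+b\cdot\sigma k-|\sigma k|^2/4\big)\le\delta^\circ+|\eta^\circ+b|^2.$$
Then $h_b\in\mathcal L_1$. With $e_t=\exp(-\frac12\int_0^t(r+h_b)\,ds)$, the process
$$e\sqrt{W^j}+\tfrac12\int e\,c^j/\sqrt{W^j}\,dt$$
is a nonnegative $P^b$-supermartingale. By Fatou's lemma, so is its limit on $\mathbb T$. After regularization, $W$ is a càdlàg semimartingale with $W_0\le w_0$, and $\inf_tW_t>0$ by (A.8). By the Doob–Meyer decomposition and martingale representation, $dW$ equals $W(\mu^Wdt+\sigma^W\cdot dB)$ plus a nonincreasing singular part. Comparing $P^b$-drifts gives
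$$\mu^W-r+\rho\le|\sigma^W|^2/4+\inf_b\,(h_b-b\cdot\sigma^W).$$
The set $\sigma K$ is closed and convex. By biconjugation, the right side is $\psi\cdot\mu$ if $\sigma^W=\sigma\psi$ with $\psi\in K$, and is $-\infty$ otherwise. So the first case holds a.e. This inequality and $\psi\cdot\mu\le\delta^\circ+\eta^\circ\cdot\sigma^W$ show that $\psi\cdot\mu\in\mathcal L_1$. Thus $(c,W)$ is a wealth pair.

*Step 4: the limiting utility.* For rational $p\in(0,1)$ with $1-p<\gamma$, let
$$G^*_{p,b}(c,X)=\sup_z\big(G(c,X,z)+(1-p)|z|^2/2-b\cdot z\big).$$
For $c,X>0$, (G1) confines the supremum to a locally bounded set of $z$, uniformly as $p\uparrow1$. Hence $G^*_{p,b}$ is continuous there, and decreases to $G^*_{1,b}$ as $p\uparrow1$. Since $G$ is concave in $z$,
$$\inf_{p,b}\big(G^*_{p,b}(c,X)+b\cdot z\big)=G(c,X,z),\qquad c,X>0.\tag{A.9}$$
Put
$$V^j=(1+X^j)^p,\qquad f^j=p(1+X^j)^{p-1}X^j\,G^*_{p,b}(c^j,X^j).$$
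By Itô's formula, $V^j+\int f^jdt$ is a local $P^b$-submartingale. By (A.7), the variables $V^j_\nu$, $\nu\le\nu_N$, are bounded in $L^{1/p}$. By (G1), $f^j\le\delta c^j+L_\delta V^j$ for every $\delta>0$. With (A.7), this makes $(f^j)^+$ uniformly integrable on $[0,\nu_N]$, jointly in $(\omega,t)$.

The processes stopped at $\nu_N$ are therefore true submartingales. By Fatou's lemma, so is $(1+X)^p+\int f\,dt$, stopped at $\nu_N$ and indexed by $\mathbb T$, where $f=\limsup_jf^j$.

Regularize, and recall that $\nu_N=T$ eventually. Then $X$ is a càdlàg semimartingale with $X_0\ge u^{-1}(v)$ and $X_T\le W_T$. Its differential is $\mu^Xdt+Z^X\cdot dB$ plus a nondecreasing singular part. On $\{X>0\}$, put $z=Z^X/X$. There, for each $\iota>0$,
$$f\le p(1+X)^{p-1}X\,G^*_{p,b}(c+\iota,X).$$
Comparing $P^b$-drifts, and discarding the nonpositive second-order Itô term, gives
$$\mu^X\ge-X\big(G^*_{p,b}(c+\iota,X)+b\cdot z\big).$$
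Using (A.9) and letting $\iota\downarrow0$, we obtain $\mu^X\ge-XG(c,X,z)$ on $\{X>0\}$. Each $\varphi(X_\nu)$ lies in the closure in probability of the family in Lemma A.2(b). So $\varphi(X)$ is of class (D).

Finally, apply the switch of Step 1 to $(c,W,X)$. Before the switch, $X\ge\ell^\circ W$ is pathwise bounded away from zero. On that interval $z\in\mathcal L_2$, and $G(c,X,z)\in\mathcal L_1$ by the drift inequality and (G1). The result is a policy with $Y_0\ge v$. □

### A.3. First-order conditions in the relaxed problem

**Proposition A.4.** *Let $(c,W,Y)$ be a policy with $Y_0=v$. Then $W$ is the wealth of a strategy that finances $c$, and this strategy satisfies Condition 7 and (6) with $U=Y$.*

Viability is not assumed here. The proof occupies this subsection.

Raise $Y_T$ to $u(W_T)$, which leaves a policy by (M2). Write
$$dY=-F(c,Y,Z)\,dt+dA+Z\cdot dB,\qquad A_0=0,$$
with $A$ nondecreasing. We will find that $A=0$, so the change at $T$ was void. Let $m=1+c+|Z|^2$. Fix a stopping time $\tau>0$ such that $W,X,W^\circ,X^\circ$, their reciprocals, and $A$, $\bar\alpha$, $\int m\,dt$ are bounded by a constant $N$ on $[0,\tau]$. Constants may depend on $N$.

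An $\mathcal F_\tau$-measurable pair $(\xi,\upsilon)$ is *attainable* if some policy on $[\tau,T]$ starts with wealth at most $\xi$ and utility at least $\upsilon$. Attainable pairs are stable under convex combinations with $\mathcal F_\tau$-measurable weights. They include $(W_\tau,Y_\tau)$, and $(\alpha W^\circ_\tau,u(\alpha X_\tau^\circ))$ for each constant $\alpha>0$.

Suppose $(\xi,\upsilon)$ is attainable, $\xi\ge1/(2N)$, $\upsilon\le Y_\tau+1$, and $h$ is $\mathcal F_\tau$-measurable with $0\le h\le1/(4N)$. Mixing with the reference pair for $\alpha=1/(4N^2)$, with weight $4Nh$, shows that
$$(\xi-h,\ \upsilon-Lh)\ \text{ is attainable.}\tag{A.10}$$

A *test* has four components, which can be chosen independently:

1. Numbers $\Delta_0\in\mathbb R$ and $\theta\in[0,1]$.
2. Bounded processes $x,y,\zeta,f$ on $[0,\tau)$ such that $\int\zeta\cdot dB$ is bounded, $c+x\ge0$, $Y+y\in I$, and $f\le F(c+x,Y+y,Z+\zeta)-F(c,Y,Z)$.
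3. Bounded variables $x_\tau,y_\tau$ such that $(W_\tau+x_\tau,Y_\tau+y_\tau)$ is attainable.
4. An increment $(\tilde c-c,\tilde W-W)$ with $(\tilde c-c)/m$ and $\tilde W-W$ bounded. Here $(\tilde c,\tilde W)$ is a wealth pair on $[0,\tau]$, except that $\tilde c$ may be negative.

Tests form a convex set that contains zero. Given a test, let
$$\Delta_t=\Delta_0-\int_0^tf\,ds+\int_0^t\zeta\cdot dB-\theta A_t,$$
and define the *residuals*
$$e=\Delta-y,\qquad\bar e_t=\frac{c_t+x_t-\tilde c_t}{m_t}\ \ (t<\tau),\qquad\bar e_\tau=W_\tau+x_\tau-\tilde W_\tau.$$
They are bounded and depend linearly on the test. We measure them with the inner product
$$\langle e,\tilde e\rangle=E\Big[\int_0^\tau e\,\tilde e\,m\,dt+e_\tau\tilde e_\tau\Big].$$

**Lemma A.5** (Exact penalty). *There is $L$ such that $\Delta_0\le L(\|e\|+\|\bar e\|)$ for every test.*

**Proof.** Both sides are multiplied by $s$ when the test is multiplied by $s\in(0,1]$. We may therefore assume that all the bounded quantities in the test, and $\Delta$, are as small as we wish. For small $\iota>0$, let
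$$H=\iota+\int_0^\tau(|e|+|\bar e|)\,m\,dt+|e_\tau|+|\bar e_\tau|,$$
which is then uniformly small. Apply Lemma A.1 with $J$ a compact neighborhood of $u([1/N,N])$. We turn the test into a policy, at a cost controlled by $H$.

*Consumption.* Put $c^*=c+x+L|e|$, $\hat Y=Y+\Delta$ and $\hat Z=Z+\zeta$. By (A.3),
$$d\hat Y\ge-\big(F(c^*,\hat Y,\hat Z)+Lm|e|\big)dt+\hat Z\cdot dB.\tag{A.11}$$

*Wealth.* Let $\dot\alpha=(\alpha\tilde c-c^*)/\tilde W$ with $\alpha_0=1$, and put $W^*=\alpha\tilde W$. Gronwall's inequality gives $|1-\alpha|\le L\int_0^\tau|c^*-\tilde c|\,dt\le LH$. So $(c^*,W^*)$ is a wealth pair on $[0,\tau]$, and $W_\tau^*\ge W_\tau+x_\tau-LH$. By (A.10),
$$(W_\tau^*,\ \hat Y_\tau-LH)\ \text{ is attainable.}\tag{A.12}$$

*Utility.* Now fix $L$ large enough for (A.11) and (A.12), and for (A.4) to hold at $(c^*,\hat Y,\hat Z)$ with the present $m$. Let $L'=L+L^2$ and
$$S_t=2L\exp\Big(L'\Big(N-\int_0^tm\,ds\Big)\Big)\big(E_tH^2\big)^{1/2},\qquad h_t=S_t-L\int_0^tm|e|\,ds.$$
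Then $0\le h\le S$ and $h_\tau\ge LH$. For some $\sigma^S\in\mathcal L_2$,
$$dS/S=-\big(L'm+|\sigma^S|^2/2\big)dt+\sigma^S\cdot dB.$$
Since $H$ is small, we may assume that $LS\le1/4$ and that $Y^*=\hat Y-h$ stays in $J$. Young's inequality gives
$$S\big(L'm+|\sigma^S|^2/2\big)\ge L\big(mh+\sqrt m\,S|\sigma^S|+S^2|\sigma^S|^2\big).$$
With $Z^*=\hat Z-S\sigma^S$, inequalities (A.11) and (A.4) now give
$$dY^*\ge-F(c^*,Y^*,Z^*)\,dt+Z^*\cdot dB.$$
By (A.12), $(c^*,W^*,Y^*)$ can be continued from $\tau$ to a policy on $[0,T]$. Hence $v+\Delta_0-S_0=Y_0^*\le v$. By the Cauchy–Schwarz inequality, $S_0$ is at most a constant times $\iota+\|e\|+\|\bar e\|$. Let $\iota\downarrow0$. □

**Proof of Proposition A.4.** *Step 1: multipliers.* By Lemma A.5, the convex set of triples $(\Delta_0,e,\bar e)$ generated by tests is disjoint from the open convex cone $\{\Delta_0>L(\|e\|+\|\bar e\|)\}$. Separation gives $\chi$ and $\pi$ of finite norm such that $\Delta_0\le\langle\chi,e\rangle+\langle\pi,\bar e\rangle$ for every test. On $[0,\tau]$ define
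$$\mathcal E_t=E_t\Big[\int_t^\tau\chi m\,ds+\chi_\tau\Big],\qquad\text{so that}\qquad d\mathcal E=-\chi m\,dt+Z^{\mathcal E}\cdot dB.$$
The martingale part is square integrable. Integration by parts in $\langle\chi,\Delta\rangle$ turns the separating inequality into
$$\begin{aligned}0\ge{}&(1-\mathcal E_0)\Delta_0+\theta E\int_0^\tau\mathcal E\,dA+E\int_0^\tau\big(\mathcal Ef+\chi my-Z^{\mathcal E}\cdot\zeta-\pi x\big)dt\\&+E[\mathcal E_\tau y_\tau-\pi_\tau x_\tau]+E\Big[\int_0^\tau\pi(\tilde c-c)\,dt+\pi_\tau(\tilde W_\tau-W_\tau)\Big].\end{aligned}\tag{A.13}$$
We vary one component of the test at a time. Varying $\Delta_0$ gives $\mathcal E_0=1$. Taking only $f\le0$ to be nonzero gives $\mathcal E\ge0$. Restricting the third component to events in $\mathcal F_\tau$ gives
$$\mathcal E_\tau(\upsilon-Y_\tau)\le\pi_\tau(\xi-W_\tau)\quad\text{for every attainable }(\xi,\upsilon).\tag{A.14}$$
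Apply this to $(W_\tau+1,Y_\tau)$, and to reference pairs with small and with large $\alpha$. We find
$$0\le\pi_\tau\le L\mathcal E_\tau,\qquad\pi_\tau>0\ \text{ on }\{\mathcal E_\tau>0\}.\tag{A.15}$$

*Step 2: supergradients.* We claim that, a.e. on $[0,\tau)$,
$$\mathcal E\big(F(c+x,Y+y,Z+\zeta)-F(c,Y,Z)\big)\le\pi x-\chi my+Z^{\mathcal E}\cdot\zeta\tag{A.16}$$
whenever $c+x>0$ and $Y+y\in I$. It suffices to consider a fixed rational $(x,y,\zeta)$. Let $f$ be the increment of $F$, and let $S$ be the set where (A.16) fails and $|f|\le k$, for an integer $k$. Use the test $(x,y,\zeta,f)1_S$ until $|\int1_S\zeta\cdot dB|$ reaches one. By (A.13), $S$ is null up to that time. The stochastic integral therefore vanishes, the level one is never reached, and $S$ is null. This proves the claim.

On $\{\mathcal E=0\}$, (A.16) forces $\chi=0$ and $Z^{\mathcal E}=0$, and we set $a=0$ and $b=0$ there. On $\{\mathcal E>0\}$, it forces $c>0$, because $F_c$ is unbounded near zero. There it also shows that
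$$(\lambda,a,b):=(\pi,-\chi m,Z^{\mathcal E})/\mathcal E\ \in\ \partial F(c,Y,Z).$$
Thus $d\mathcal E=\mathcal E(a\,dt+b\cdot dB)$. By (A.2), $a\le Lm$. So $\mathcal E\exp(-L\int m\,dt)$ is a supermartingale, and $E_t\mathcal E_\tau\le L\mathcal E_t$.

*Step 3: positivity and absence of slack.* Let $\Pi_t=E_t[\int_t^\tau\pi c\,ds+\pi_\tau W_\tau]$. Use the tests $\tilde W=\alpha W$ and $\tilde c=\alpha c-\dot\alpha W$, where $\alpha_0=1$ and $\dot\alpha$ is any sufficiently small bounded process. By Fubini's theorem, (A.13) reads $E\int_0^\tau\dot\alpha\,(\Pi-\pi W)\,dt\le0$. Hence $\pi=\Pi/W$ a.e., and we adopt this version of $\pi$.

It follows that $\Pi\exp(\int\rho\,dt)$ is a martingale, since $\int\rho\,dt$ is bounded. With (A.15) and Step 2,
$$0\le\pi_t\le LE_t\pi_\tau\le LE_t\mathcal E_\tau\le L\mathcal E_t.$$
So $\lambda\le L$ on $\{\mathcal E>0\}$, and (A.2) gives $a\in\mathcal L_1$ and $b\in\mathcal L_2$. Therefore $\mathcal E$ is a stochastic exponential and is strictly positive. By (A.15), $\Pi$ is strictly positive too.

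The test $\theta=1$ now gives $A_\tau=0$. The test $(\tilde c,\tilde W)=\bar\alpha\,(c,W)$ gives $\bar\alpha_\tau=1$. So the dynamics (1) and (2) hold on $[0,\tau]$, with $c>0$ and $W_0=w_0$.

*Step 4: the portfolio.* Define $\eta\in\mathcal L_2$ and $\varepsilon$ by
$$d\Pi/\Pi=-\rho\,dt+(\sigma\psi-\eta)\cdot dB,\qquad\varepsilon=\mu-\sigma^\top\eta.$$
Fix $k\in K$, and let $S=\{(k-\psi)\cdot\varepsilon>0\}$. Keep $\rho$, and let $\tilde\psi$ equal $k$ on $S$ and $\psi$ elsewhere, until $\alpha=\tilde W/W$ leaves $(1/2,2)$. Thereafter let $\tilde\psi=\psi$. The process $\alpha\Pi+\int\alpha\rho\Pi\,dt$ is dominated by an integrable variable, and has the nonnegative drift $\alpha\Pi\,(\tilde\psi-\psi)\cdot\varepsilon$. By (A.13), its expected increase is nonpositive. Hence $S$ is null up to the exit time. Then $\alpha=1$, no exit occurs, and $S$ is null.

Letting $k$ range over a countable dense subset of $K$ gives $\psi\cdot\varepsilon=\delta_K(\varepsilon)$. By Itô's formula,
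$$d\pi/\pi=-(r+\delta_K(\varepsilon))\,dt-\eta\cdot dB.$$
So $\lambda=\pi/\mathcal E$ has the dynamics in Condition 7 on $[0,\tau]$, with $\sigma^\lambda=-\eta-b$. On $\{\tau=T\}$, we may use $(\alpha W_T,u(\alpha W_T))$ in (A.14) for every rational $\alpha>0$. This gives $\lambda_T=u'(W_T)$ there.

*Step 5: the whole interval.* Apply Steps 1–4 along a localizing sequence $(\tau_N)$. The resulting processes $\lambda$ are continuous and equal $F_c(c,Y,Z)$ a.e., so they agree on overlaps. On $(\tau_{N-1},\tau_N]$, use the pair $(a,b)$ from the $N$th construction. Since $\tau_N=T$ eventually, Condition 7 holds.

A competitor's value at any stopping time is attainable. Applying (A.14) with $\tau=\tau_N\wedge t$, for rational $t>0$ and for $t=T$, and using right continuity, gives (6). □

### A.4. Proof of Theorem 12

A solution of Condition 11 implies viability, by Lemma 1 with $\eta=-(b+\sigma^\lambda)$.

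In a viable market, take any optimal strategy and the solution of Condition 7 given by Theorem 8(b). By homotheticity, $(\alpha W_\tau,\alpha U_\tau)$ is attainable for each constant $\alpha>0$. Applying (A.14) as in Step 5 gives $(\alpha-1)(U-\lambda W)\le0$, and hence $U=\lambda W$. It follows that $c/U=\rho/\lambda$ and $\Sigma/U=z$. Fixing $U$ in the supergradient inequality gives $(\lambda,b)\in\partial G(\rho/\lambda,z)$. Itô's formula for $U/W$ gives the BSDE of Condition 11. This proves (a).

Call this multiplier $\lambda^*$. Inequality (6) now reads $Y\le\lambda^*\tilde W$. Any admissible solution $\tilde\lambda$ of Condition 11 gives the competitor $(\tilde W,\tilde\lambda\tilde W)$, so $\tilde\lambda\le\lambda^*$. In particular, all optimal strategies share the same $\lambda^*$, and $v=\lambda_0^*w_0$.

Conversely, suppose a strategy with wealth $\tilde W$ solves Condition 11 with $\lambda=\lambda^*$. Then $\lambda^*\tilde W$ solves (2) with initial value $v$. It remains to check admissibility when $\gamma\le1$. For a stopping time $\nu$, apply (A.5) to the optimal policy with $\alpha=\tilde W_\nu/W_\nu$. This bounds $\varphi(\lambda^*_\nu\tilde W_\nu)$ by $E_\nu\varphi(\xi_0)$, where $\xi_0$ belongs to the strategy that switches to the optimal one at $\nu$. These bounds are uniformly integrable by the proof of Lemma A.2(b). This proves (b).

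For (c), the average of two optimal policies has initial utility $v$, so it solves (2) by Proposition A.4. Strict concavity of $G$ then forces the two policies to have the same $(c/U,z)$ a.e. They therefore have the same $\rho=\lambda^*c/U$ and the same $\sigma\psi=z-\sigma^{\lambda^*}$. Since $\sigma$ has rank $n$, the strategies coincide. □

### A.5. Proof of Theorem 13

Conditions 2 and 3 hold with $\gamma\in(1,\gamma_0)$, $\Gamma=\infty$, and $\psi=0$ in (M1). So Theorem 12 gives a unique optimal strategy, and every subsolution is admissible.

Given a solution of Condition 11, let $\theta=b+z$ and $\Pi=\pi W$. Then
$$d\Pi/\Pi=-\rho\,dt+\theta\cdot dB.$$
Equation (7) says that the nonnegative local martingale $\Pi+\int\rho\Pi\,dt$ is a martingale. Write $dB^\theta=dB-\theta\,dt$. Let $H(z)=G(x,z)-g(x)+|z|^2/2$, which does not depend on $x$. By (4), for all $\zeta$,
$$-L(|\zeta|+|\zeta|^2)\le H(z+\zeta)-H(z)-\theta\cdot\zeta\le-(\gamma_0-1)|\zeta|^2/2,\tag{A.17}$$
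where we fix $L\ge1$.

*Necessity.* Let $\lambda=\lambda^*$. By (6), $\lambda\ge X^\circ/W^\circ$, which is bounded below by a positive constant because $r$ is bounded. Define
$$y_t=1-\Pi_t^{-1}E_t\Big[\int_t^T\rho\Pi\,ds+\Pi_T\Big]\in[0,1].$$
Then $y_T=0$. Since $\Pi y$ is a local martingale, $dy=\rho y\,dt+\sigma^y\cdot dB^\theta$ for some $\sigma^y\in\mathcal L_2$.

Suppose (7) fails, so that $y_0>0$. Let $k_t=e^{2L^2(t-T)}/(8L)$, $h=ky^2$ and $\zeta=2ky\sigma^y$. Using $e^h-1\le2h$ and Young's inequality,
$$\begin{aligned}dh&=k\big(2\rho y^2+2L^2y^2+|\sigma^y|^2\big)dt+\zeta\cdot dB^\theta\\&\ge\big(\rho(e^h-1)+L(|\zeta|+|\zeta|^2)\big)dt+\zeta\cdot dB^\theta.\end{aligned}$$
Let $\tilde W$ and $\tilde c$ belong to the strategy $(\psi,\rho e^h)$, and put $Y=\lambda e^h\tilde W$. Then $\tilde c/Y=\rho/\lambda$ and $Y_T=\tilde W_T$. By the first inequality in (A.17),
$$d\log Y\ge-\big(g(\rho/\lambda)+H(z+\zeta)\big)dt+(z+\zeta)\cdot dB.$$
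So $Y$ is a subsolution with $Y_0=e^{h_0}v>v$, a contradiction.

*Sufficiency.* Let $\lambda$ be bounded below by a positive constant and satisfy (7), so that $\Pi$ is of class (D). Mark the optimal solution with stars. With $g^*(\lambda)=\max_x(g(x)-\lambda x)$, both solutions satisfy
$$d\log\lambda=-\big(r+g^*(\lambda)+H(z)+\psi\cdot\mu-|\sigma\psi|^2/2\big)dt+\sigma^\lambda\cdot dB.$$
Let $\Delta=\log(\lambda^*/\lambda)\ge0$, $\zeta=\sigma^{\lambda^*}-\sigma^\lambda$ and $w=\sigma(\psi^*-\psi)$. By (A.17), the starred value of $H(z)+\psi\cdot\mu-|\sigma\psi|^2/2$ exceeds the unstarred one by at most
$$\theta\cdot\zeta+(\psi^*-\psi)\cdot\varepsilon-\frac{\gamma_0-1}2|\zeta+w|^2-\frac12|w|^2\ \le\ \theta\cdot\zeta-\frac12\Big(1-\frac1{\gamma_0}\Big)|\zeta|^2.$$
By (5), $\rho=\alpha^{1/\vartheta}\lambda^{1-1/\vartheta}$ and $g^*(\lambda)-g^*(\lambda^*)=\rho\int_0^\Delta e^{(1-1/\vartheta)s}ds$. For a constant $0<k\le1-1/\gamma_0$, the process $h=1-e^{-k\Delta}\in[0,1]$ therefore satisfies
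$$dh\ge ke^{-k\Delta}\Big(\rho\int_0^\Delta e^{(1-1/\vartheta)s}ds\;dt+\zeta\cdot dB^\theta\Big),\qquad h_T=0.$$
If $\vartheta>1$, take also $k\le1-1/\vartheta$. The $dt$ coefficient is then at least $\rho h$, so $\Pi h$ is a local submartingale. If $\vartheta\le1$, then $\rho$ is bounded, and $\Pi h\exp(\int\rho\,dt)$ is a local submartingale. In either case the process is nonnegative, of class (D), and zero at $T$. Hence $h=0$ and $\lambda=\lambda^*$. □
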